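\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Pm}{\mathrm{P}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Time-Bounded Analysis of Solvable Probabilistic Hybrid Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The clock-translation of Assouramou and Desharnais turns a probabilistic hybrid automaton whose variables are all solvable into a bisimilar probabilistic timed automaton, whose constants are in general irrational. We show how to replace these constants by integers. The result is bisimilar to the original system for any prescribed number of steps, up to the lengths of delays. It also preserves, up to any prescribed error, the maximal probability of reaching a target within a given time bound. We assume neither robustness nor a bound on the number of transitions. If the flows are rational functions and all data are rational, this probability can therefore be computed to any precision. Without a time bound, two clocks and any two fixed incommensurable constants make the threshold problem undecidable, and two clocks and three rationally independent constants make approximation impossible.
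\end{abstract}

\section{Introduction}
A probabilistic hybrid automaton describes continuous quantities driven by a controller whose switches have random outcomes, such as the temperature of a room whose heater may fail to start. Henzinger et al.~\cite{HHW} observed that a variable can be traded for a clock when it is \emph{solvable}, that is, roughly, when its value is a known monotone function of the time since its last assignment. Assouramou and Desharnais~\cite{AD} carried this clock-translation over to probabilistic automata and proved that it yields a bisimilar system. They inferred that model-checking is decidable when all variables are solvable. This inference needs more: algorithms for probabilistic timed automata~\cite{KNSS} require integer constants, whereas translating a simple thermostat produces $\ln 2$ and $\ln 3$. With irrational constants, Miller~\cite{Miller} proved reachability undecidable for three clocks. In the non-probabilistic case a time bound helps. Roohi and Viswanathan~\cite{RV} decide time-bounded reachability for initialised automata with linear differential inclusions, and Brihaye et al.~\cite{BDG} do so for rectangular automata with non-negative rates.

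In this paper, we strengthen the translation theorem of~\cite{AD} so that its output has integer constants. For every solvable automaton, time bound and error, we obtain an ordinary probabilistic timed automaton whose maximal reachability probability is within that error of the time-bounded one of the original system (Theorem~\ref{thm:main}). The number of variables is arbitrary, and guards may be strict or punctual. The construction is effective for rational-function flows with rational data (Corollary~\ref{cor:eff}). The difficulty is that a scheduler may take arbitrarily many transitions in bounded time. A single run can be shortened by deleting cycles, but a scheduler does not know in advance which of its moves will matter. We prove that a computable number of moves is nevertheless nearly optimal.

We also show that the time bound cannot be dropped, even with two variables. Over unbounded time and for a fixed finite set of positive constants, comparing the maximal probability with $1/2$ is decidable exactly when there is one clock or the constants are commensurable (Corollary~\ref{cor:dich}). With two clocks and three rationally independent constants, the probability cannot be approximated (Theorem~\ref{thm:three}).

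\section{Clock-translation for probabilistic hybrid automata}
This section fixes the model and recalls the theorem that we start from.

\subsection{Preliminaries}
A predicate on a finite set $X$ of real variables is \emph{simple} if it is a boolean combination of comparisons $x\sim l$, with $x\in X$, $l\in\R$ and ${\sim}\in\{<,\le,=,\ge,>\}$. As in~\cite{AD}, an assignment is a map $\mathsf d:X\to\R\cup\{*\}$, where $*$ leaves the variable unchanged.

\begin{definition}
A \emph{solvable probabilistic hybrid automaton} (solvable PHA) $H$ consists of
\begin{itemize}
\item finite sets $V$ of modes and $X$ of variables, and an initial state in $V\times\R^X$;
\item for each mode $v$, a simple invariant and an equation $\dot x=f^v_x(x)$ for each $x\in X$;
\item finitely many edges $(v,\mathit{pre},\mu)$, where $\mathit{pre}$ is a simple predicate and $\mu$ is a finitely supported distribution, with rational values, on pairs $(v',\mathsf d)$ of a mode and an assignment.
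\end{itemize}
We require $f^v_x=f^{v'}_x$ whenever $\mu(v',\mathsf d)>0$ and $\mathsf d(x)=*$. Moreover, if $x$ receives the value $c$ on entering $v$, initially or by an assignment, then $\dot g=f^v_x(g)$, $g(0)=c$ must have a unique solution on $[0,\infty)$, strictly monotone or constant. We call $g$ a \emph{trajectory} of $x$.
\end{definition}

States are pairs of a mode and a valuation satisfying its invariant. A \emph{move} is either a flow of positive length during which the invariant holds, or an edge whose precondition holds, with outcome drawn from $\mu$. We assume that each precondition ensures the invariants of all outcomes. The postconditions of~\cite{AD} are likewise included in the preconditions, and action labels are omitted. A \emph{target} $F$ is given by a simple predicate for each mode. A \emph{probabilistic timed automaton} (PTA) is a solvable PHA whose variables are clocks: they start at $0$, have derivative $1$ and can only be reset to $0$. By its \emph{constants} we mean the positive real numbers with which clocks are compared, including in the target.

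A \emph{plan} from a state $s$ is a finite tree rooted at $s$, in which each inner node carries a move and has one child for each outcome. A \emph{payoff} is any function $h$ from states to $[0,1]$. Put
\[
Bh(s):=\max\Bigl\{h(s),\ \sup_{\text{moves from }s}\Ex[h(\text{outcome})]\Bigr\},\qquad B^*h:=\sup_n B^nh .
\]
Then $B^nh(s)$ is the supremum of $\Ex[h(\text{leaf})]$ over plans from $s$ of depth at most $n$. If $s_0$ is the initial state, $\Pm_H(F):=B^*\one_F(s_0)$ is the usual supremum, over all schedulers, of the probability of reaching $F$. For $T>0$, we define $\Pm_H^{\le T}(F)$ in the same way after adding a clock that is never reset and requiring in the target that it be at most $T$. For a PTA with integer constants these numbers are rational and can be computed on the region graph~\cite{KNSS}.

\subsection{Clock-translation}
The \emph{clock-translation} of $H$ has a clock $t_x$ for each variable $x$, reset whenever $x$ is assigned. Its modes record the mode of $H$ and the trajectory $g$ followed by each variable, so that $x=g(t_x)$. By monotonicity, a comparison $x\sim l$ becomes true, false, or a comparison of $t_x$ with $g^{-1}(l)$.

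\begin{theorem}[\cite{AD}, Theorem 3]\label{thm:AD}
A solvable PHA is bisimilar to its clock-translation through the map $x=g(t_x)$. Flows are matched by flows of the same length, and edges by edges with the same probabilities.
\end{theorem}

\begin{example}\label{ex:therm}
The thermostat of~\cite{AD} starts at temperature $2$, heats according to $\dot x=5-x$ until $x=3$, and cools according to $\dot x=-x$ until $x=1$. It then heats again with probability $0.9$ and breaks down otherwise. The constants of its clock-translation are $\ln\frac32$, $\ln2$ and $\ln3$. No change of time unit makes them all integers.
\end{example}

\section{Analysis over bounded time}
We first bound the number of moves that a nearly optimal plan needs. We then choose integer constants that cannot be told from the real ones in that many moves.

\subsection{Shortening plans}
An operator $S$ from payoffs to payoffs is \emph{short} if there is a polynomial $\nu$ with natural coefficients, its \emph{modulus}, such that
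\[
Sh\le B^{\nu(j)}h+1/j\qquad\text{for all payoffs $h$ and all integers $j\ge1$.}
\]
The operator $B$ is monotone, commutes with the addition of constants and satisfies $Bh\ge h$. Hence, if $S$ and $S'$ have moduli $\nu$ and $\nu'$, then $\max(S,S')$ has modulus $\nu+\nu'$, the composition $SS'$ has modulus $\nu(2j)+\nu'(2j)$, and $S^m$ has modulus $m\nu(mj)$.

We begin with systems that record dates but never test them.

\begin{definition}
A \emph{dated process} has a finite set $Q$ of control states, a finite set $A$ of actions and $k$ \emph{stamps}. A state $(q,t,\sigma)$ consists of a control state, a date $t\in\R$ and stamp values $\sigma\in\R^k$. An action $a$ is available in one control state $q_a$ and draws the next one from a distribution $\mu_a$ with rational values. It is either a \emph{wait}, which replaces $t$ by any $t'>t$ chosen as part of the move, or it is instantaneous and writes $t$ into a fixed, possibly empty, set of stamps.
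\end{definition}

Fix a dated process with least positive probability $p$, and put
\[
L:=(2k+2)|Q|,\qquad K:=\lceil (L+1)p^{-L}\rceil,\qquad \gamma:=1/(3K+4).
\]
A \emph{path} is a finite sequence of moves, each with an outcome of positive probability. For $E\subseteq A$, we speak of $E$-paths and $E$-plans when only actions of $E$ are used, and $B_E^*$ is $B^*$ restricted to $E$-plans. Let $E\neq\emptyset$. An $E$-path is \emph{full} if it uses every action of $E$. We cut $E$-paths greedily into \emph{rounds}: a round is completed by the move that makes it full, and the last round may be incomplete. Let $R_Eh(s)$ be the supremum of $\Ex[h(\text{leaf})]$ over the $E$-plans from $s$ whose branches do not go beyond their first round. Finally, $E$ is \emph{closed} if, for all $a,b\in E$, an $E$-path (possibly empty) leads from each control state in the support of $\mu_a$ to $q_b$.

The first lemma adapts the contraction of runs of Brihaye et al.~\cite{BDG}.

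\begin{lemma}\label{lem:cut}
Let $E$ be closed, let some action of $E$ be available at $s_0$, and let $\Sigma$ be the set of states reachable from $s_0$ by $E$-paths. Suppose that a concatenation of two full paths leads from $s_1\in\Sigma$ to $s$. Then $s$ is reached by an $E$-path of at most $L$ moves from every $s'\in\Sigma$ whose date is at most that of $s_1$.
\end{lemma}

\begin{proof}
We first find a path of any length. If $E$ contains a wait, the first full path contains a wait $a$ ending at a date $t$ later than that of $s'$. By closedness we can go from $s'$ to $q_a$, using waits so short that the date remains below $t$. We then take $a$ until $t$, with the same outcome, and copy the rest of the given path. If $E$ contains no wait, all states of $\Sigma$ have the same date, and we go to the control state where the second full path begins and copy that path. In both cases we arrive at $s$: the second full path overwrites every stamp that $E$ can write, and the other stamps are constant on $\Sigma$.

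On the path obtained, mark the last move writing each stamp. These marks leave at most $k+1$ gaps. In each gap containing a wait, mark one wait. There are now at most $2k+1$ marked moves and $2k+2$ unmarked stretches. Delete cycles of control states from each stretch until it has at most $|Q|-1$ moves, and lengthen the marked waits so that each gap keeps its total duration. The final date and the dates of the last writes are unchanged. So the new path ends at $s$, and it has at most $L$ moves.
\end{proof}

The next lemma is the central one. We charge a small price $\lambda$ for each round, and show that a nearly optimal plan pays only $O(\lambda^\gamma)$ in total.

\begin{lemma}\label{lem:rounds}
For all non-empty $E\subseteq A$, payoffs $h$ and integers $m\ge1$, we have $B_E^*h\le R_E^mh+5\gamma^{-1}m^{-\gamma}$.
\end{lemma}

\begin{proof}
All plans in this proof are $E$-plans. A plan cut at the end of round $m$ has expected payoff at most $R_E^mh$.

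Suppose that $E$ is not closed, so that $q_b$ is unreachable from some outcome $q$ of $a$, with $a,b\in E$. For $m$ rounds to be completed, the first use of $a$ in each of the first $m-1$ rounds must avoid $q$. Cutting a plan at the end of round $m$ therefore loses at most $(1-p)^{m-1}\le 1/(mp)\le\gamma^{-1}m^{-\gamma}$.

Now let $E$ be closed and fix a state $s_0$. We may assume that an action of $E$ is available at $s_0$. Let $\Sigma$ be as in Lemma~\ref{lem:cut}.

\medskip\noindent\emph{Step 1: pricing the rounds.}
Let $0<\lambda\le1$. For $Z\subsetneq E$, let $\rho^Z$ count the rounds completed on a path when the actions of $Z$ are regarded as already used in the first round. Starting with $Z$ can only make rounds end earlier, and greedy cutting maximises the number of disjoint full segments. Thus $\rho^\emptyset\le\rho^Z\le\rho^\emptyset+1$. Define
\[
U(s,Z):=\sup_{\text{plans from }s}\Ex[h(\text{leaf})-\lambda\rho^Z].
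\]
Then $h(s)\le U(s,Z)\le1$, and changing $Z$ changes $U$ by at most $\lambda$. Grafting nearly optimal plans on the leaves shows that every plan from $s$ satisfies
\begin{equation}\label{eq:dp}
U(s,Z)\ge\Ex[U(\text{leaf},Z')-\lambda\rho^Z],
\end{equation}
where $Z'$ is the set of actions used in the round in progress at the leaf. For $t$ at least the date of $s_0$, let
\[
w(t):=\inf\{U(s,Z)\mid s\in\Sigma\text{ has date at most }t,\ Z\subsetneq E\}.
\]
This function is non-increasing.

Choose a plan from $s_0$ with $\Ex[h(\text{leaf})-\lambda\rho^\emptyset]\ge U(s_0,\emptyset)-\lambda$, and let $s_0,\dots,s_J$ be its random branch. After $u$ moves, let $t_u$ be the date, $\rho_u$ the number of completed rounds and $Z_u$ the set of actions used in the round in progress. Define the \emph{gain} and the \emph{cost} by
\[
G_u:=U(s_u,Z_u)-w(t_u)\in[0,1],\qquad C_u:=\lambda\rho_u+w(t_0)-w(t_u).
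\]
The cost is non-decreasing, and $C_{u+1}$ depends on the move chosen at step $u$ but not on its outcome. We have $C_u-G_u=w(t_0)-(U(s_u,Z_u)-\lambda\rho_u)$. By~\eqref{eq:dp}, the expected increment of $C-G$ at each inner node is non-negative. By the choice of the plan and since $U\ge h$, the total expected increment is at most $\lambda$. Hence, for every set $\mathcal N$ of inner nodes,
\begin{equation}\label{eq:mart}
\Ex\sum_{u:\ \text{node }u\text{ is in }\mathcal N}\bigl((C_{u+1}-C_u)-(G_{u+1}-G_u)\bigr)\le\lambda .
\end{equation}
In particular $\Ex[C_J]\le2$.

\medskip\noindent\emph{Step 2: recent cost bounds the gain.}
We claim that
\begin{equation}\label{eq:gain}
G_u\le K(C_u-C_{u'})\quad\text{whenever two complete rounds lie between steps $u'$ and $u$.}
\end{equation}
Let $s'\in\Sigma$ have date at most $t_{u'}$. Consider the plan from $s'$ that follows the path to $s_u$ given by Lemma~\ref{lem:cut} and stops at the first deviation. It reaches $s_u$ with probability at least $p^L$, completes at most $L$ rounds, and all its leaves are in $\Sigma$ with date at most $t_u$. By~\eqref{eq:dp}, for every $Z$,
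\[
U(s',Z)\ge w(t_u)+p^L(G_u-\lambda)-L\lambda .
\]
Taking the infimum gives $p^LG_u\le w(t_{u'})-w(t_u)+(L+1)\lambda\le(L+1)(C_u-C_{u'})$, as claimed.

\medskip\noindent\emph{Step 3: counting the rounds.}
Let $\Delta_i$ be the increase of the cost during round $i$, the incomplete round included. Fix $b\ge\lambda$. Call round $i$ \emph{long} if $\Delta_i>b$, and let $\ell(b)$ be the expected number of long rounds. Call a move of round $i$ \emph{quiet} if $i\ge3$, rounds $i-2$ and $i-1$ are not long, and the cost of round $i$ up to and including this move is at most $b$. Quietness does not depend on the outcome of the move, so~\eqref{eq:mart} applies to the nodes carrying quiet moves.

By~\eqref{eq:gain}, the gain after a quiet move is at most $3Kb$. As gains are non-negative, the increments of $G$ over a maximal block of consecutive quiet moves sum to at most $3Kb$. Such a block either ends the branch or is followed by the move at which the cost of some round first exceeds $b$. The expected number of blocks is therefore at most $1+\ell(b)$. By~\eqref{eq:mart}, the expected cost of all quiet moves is at most $\lambda+3Kb(1+\ell(b))$.

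A round consists of quiet moves only, unless it is one of the first two, is long, or is one of the two after a long round. The expected number of these exceptions is at most $2+3\ell(b)$. Consequently the function $\Phi(b):=b+\Ex\sum_i\min(\Delta_i,b)$ satisfies
\[
\Phi(b)\le b+\lambda+3Kb(1+\ell(b))+b(2+3\ell(b))\le\gamma^{-1}b\,(1+\ell(b)).
\]
Since the plan is finite, $\Phi$ is continuous and piecewise linear, with $\Phi'(b)=1+\ell(b)$ outside finitely many points. Thus $\Phi(b)b^{-\gamma}$ is non-decreasing on $[\lambda,1]$. Every complete round costs at least $\lambda$, and $\Phi(1)\le1+\Ex[C_J]\le3$. We conclude that
\begin{equation}\label{eq:count}
\lambda(1+\Ex[\rho_J])\le\Phi(\lambda)\le3\lambda^\gamma .
\end{equation}

\medskip\noindent\emph{Step 4: removing the price.}
Write $U_\lambda$ for $U(s_0,\emptyset)$ at price $\lambda$. Evaluating the chosen plan at price $2\lambda$ and using~\eqref{eq:count} gives
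\[
U_{2\lambda}\ge U_\lambda-\lambda-\lambda\Ex[\rho_J]\ge U_\lambda-3\lambda^\gamma .
\]
Plans being finite, $U_\lambda$ tends to $B_E^*h(s_0)$ as $\lambda\to0$. Summing over $\lambda=2^{-i}/m$, $i\ge1$, we get
\[
B_E^*h(s_0)-U_{1/m}\le\frac{3m^{-\gamma}}{2^\gamma-1}\le5\gamma^{-1}m^{-\gamma}.
\]
At price $1/m$, a branch completing $m$ rounds has $h(\text{leaf})-\rho^\emptyset/m\le0$. Cutting plans at the end of round $m$ thus shows that $U_{1/m}\le R_E^mh(s_0)$.
\end{proof}

\begin{proposition}\label{prop:dated}
In every dated process, $B^*$ is short, with a modulus computable from the process.
\end{proposition}

\begin{proof}
We prove this for $B_E^*$ by induction on $|E|$. The operator $B_\emptyset^*$ is the identity. For $E\ne\emptyset$, the operator $S:=\max_{E'\subsetneq E}B^*_{E'}$ is short by induction. A round has at most $|E|$ phases, each using only actions already seen in the round and then at most one new action. Hence $R_E\le(SB)^{|E|}$, and $R_E$ has a computable modulus $\nu$. Take $m=(10j/\gamma)^{1/\gamma}$, which is a polynomial in $j$ because $1/\gamma$ is an integer. By Lemma~\ref{lem:rounds},
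\[
B_E^*h\le R_E^mh+1/(2j)\le B^{m\nu(2mj)}h+1/j.\qedhere
\]
\end{proof}

We return to automata. Consider a PTA with $k$ clocks and constants $0<c_1<\dots<c_r$. Its \emph{shape} is its finite description, target included, with each $c_i$ replaced by the index $i$. We write its states as $(v,t,\sigma)$, where $t$ is the date, initially $0$, and $\sigma_x$ is the date of the last reset of clock $x$.

\begin{proposition}\label{prop:pta}
Let $N\geq 1$ be an integer such that all target states have date at most $Nc_1$. From $N$ and the shape alone, one can compute a polynomial $\nu$ such that $B^*\one_F(s_0)\le B^{\nu(j)}\one_F(s_0)+1/j$ for all $j\ge1$.
\end{proposition}

\begin{proof}
Call \emph{cells} the sets $\{0\},(0,c_1),\{c_1\},\dots,(c_r,\infty)$. We build a dated process from the shape. Its main control states consist of a mode and a cell for each clock. An edge whose precondition holds on these cells is simulated in two instantaneous steps. The first draws the outcome into an auxiliary control state. The second writes the stamps of the clocks to be reset and updates the mode and the cells. A wait replaces each singleton cell by the open cell to its right, and is present if the new cells satisfy the invariant. Let $\nu_0$ be the modulus given by Proposition~\ref{prop:dated}.

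The \emph{deadline} $d(s)$ of a state $s=(v,t,\sigma)$ is the least number greater than $t$ among $t+c_1$ and the numbers $\sigma_x+c_i$. Starting from $s$, no clock equals a positive constant at a date in $(t,d(s))$, whether or not it has been reset meanwhile. So, as long as the date stays below $d(s)$, the automaton and the dated process have corresponding moves.

Let $\cL h(s)$ be the supremum of $\Ex[h(\text{leaf})]$ over the plans of the automaton from $s$ whose dates are all below $d(s)$. Then $\cL$ is short with modulus $\nu_0$. Indeed, fix $s$, and give the dated process the payoff that equals $h$ on states of the automaton with date below $d(s)$ and $0$ elsewhere. Its value at $s$ is at least $\cL h(s)$. Conversely, take one of its plans of depth at most $\nu_0(j)$, cut it before every wait that reaches or passes $d(s)$, and complete the unfinished edges. This gives a plan of the automaton with no greater depth and no smaller expected payoff.

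To reach $F$, we only need plans whose dates are at most $Nc_1$. Divide each branch of such a plan into \emph{stages}: a stage starting in $s$ is completed by the first move that reaches or passes $d(s)$. The deadlines of completed stages increase strictly and lie in $(0,Nc_1]$. Consider those in a window $(e,e+c_1]$. Each of them, except possibly the first, belongs to a stage that starts after $e$. It is therefore of the form $\sigma_x+c_i$ with $\sigma_x\le e$, and this $\sigma_x$ is the value that the stamp had when the date passed $e$. So the window holds at most $kr+1$ deadlines, and a branch has at most $I:=N(kr+1)+1$ stages. It follows that $B^*\one_F(s_0)\le(\cL B)^I\one_F(s_0)$, and $(\cL B)^I$ has a modulus computable from $\nu_0$ and $I$.
\end{proof}

\subsection{Integer clock-translation}
Let $H$ be a solvable PHA with target $F$, let $T>0$, and let $n\ge1$. An \emph{integer clock-translation of order $n$} is obtained in three steps.

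\medskip\noindent\emph{Step 1}: Let $\cC$ be the clock-translation of $H$, with one more clock that is never reset and is required in the target to be at most $T$. Let $c=(c_1,\dots,c_r)$ list its constants, $T$ included, in increasing order, and put $N:=\lceil T/c_1\rceil$.

\medskip\noindent\emph{Step 2}: Choose $c'\in\Z^r$ such that
\begin{equation}\label{eq:sign}
\sgn(z\cdot c')=\sgn(z\cdot c)\quad\text{for all $z\in\Z^r$ with }\|z\|_1\le M:=\max(2^n,N+1).
\end{equation}

\noindent\emph{Step 3}: Let $\cC_n$, with target $F_n$, be the result of replacing each $c_i$ by $c'_i$ in $\cC$ and its target.

\begin{example}
The constants of Example~\ref{ex:therm} satisfy $\ln\frac32+\ln2=\ln3$. Rounded separately to thousandths they become $405$, $693$ and $1099$, and the equality is lost. In a system of several thermostats, simultaneous events would then be separated. Step~2 preserves this equality as soon as $n\ge2$.
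\end{example}

We say that two states are \emph{bisimilar for $0$ steps} if both or neither are in the target. They are \emph{bisimilar for $n+1$ steps} if, in addition, each flow of either state is matched by a flow of the other, of possibly different length, and each edge by the corresponding edge, so that corresponding outcomes are bisimilar for $n$ steps.

\begin{theorem}\label{thm:main}
Let $H$ be a solvable PHA with target $F$, and let $T>0$.
\begin{enumerate}
\item For every $n\ge 1$ there is an integer clock-translation of order $n$ whose constants have $O(r(n+\log(rN)))$ bits.
\item For every integer clock-translation $\cC_n$, the initial states of $H$, equipped with the time bound, and of $\cC_n$ are bisimilar for $n$ steps.
\item There is a polynomial $\nu$, computable from $N$ and the shape of $\cC$, such that
\[
\bigl|\Pm_H^{\le T}(F)-\Pm_{\cC_n}(F_n)\bigr|\le1/j\qquad\text{whenever $j\geq 1$ and }n\ge\nu(j).
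\]
\end{enumerate}
\end{theorem}

\begin{proof}
(1) For $\|z\|_1\le M$, impose on $u\in\R^r$ the constraint $z\cdot u=0$ if $z\cdot c=0$, and $z\cdot u\ge1$ if $z\cdot c>0$. A large multiple of $c$ is a solution. The polyhedron of solutions lies in the positive orthant, so it has a vertex. By Cramer's rule, a positive multiple of this vertex has integer entries at most $r!\,M^r$. It satisfies~\eqref{eq:sign}.

(2) By Theorem~\ref{thm:AD} it suffices to compare $\cC$ with $\cC_n$. We use a back-and-forth argument familiar from linear arithmetic~\cite{FR}. List the date and stamps of a state as $\sigma_0=t,\sigma_1,\dots,\sigma_k$. For $D\ge1$, write $s\approx_Ds'$ if the states $s$ of $\cC$ and $s'$ of $\cC_n$ have the same mode and
\[
\sgn(\sigma_i-\sigma_{l}-z\cdot c)=\sgn(\sigma'_i-\sigma'_{l}-z\cdot c')\quad\text{for all $i,l$ and all $z\in\Z^r$ with }\|z\|_1\le D.
\]
Such states satisfy the same invariants, preconditions and target predicates. Edges preserve $\approx_D$, since they only copy $\sigma_0$ into stamps.

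Suppose that $s\approx_{2D}s'$. Then the map $\sigma_i+z\cdot c\mapsto\sigma'_i+z\cdot c'$, for $\|z\|_1\le D$, is well defined and strictly increasing on a finite set. Extend it to an increasing bijection $\varphi$ of $\R$. For each $u\ge\sigma_0$, advancing the date of $s$ to $u$ and that of $s'$ to $\varphi(u)$ gives a pair related by $\approx_D$. This also holds at intermediate dates, so the flow to $u$ respects the invariant if and only if the flow to $\varphi(u)$ does. The initial states are related by $\approx_{2^n}$ because of~\eqref{eq:sign}, and the claim follows by induction.

(3) By~\eqref{eq:sign}, $c'$ is positive and increasing, and the integer replacing $T$ is at most $Nc'_1$. So Proposition~\ref{prop:pta} applies to $\cC$ and $\cC_n$ with the same polynomial $\nu$. By (2), the maximal probability $p_n$ of reaching the target in at most $n$ moves is the same in both. For $n\ge\nu(j)$, both $\Pm_H^{\le T}(F)$ and $\Pm_{\cC_n}(F_n)$ lie in $[p_n,p_n+1/j]$.
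\end{proof}

\begin{corollary}\label{cor:eff}
Consider solvable PHAs in which every $f^v_x$ is a rational function with rational coefficients, and all initial values, assigned values and bounds in predicates are rational. Given such an $H$, a target $F$ with rational bounds, and rationals $T,\varepsilon>0$, one can compute a rational number within $\varepsilon$ of $\Pm_H^{\le T}(F)$.
\end{corollary}

\begin{proof}
A trajectory of $\dot x=f(x)$ starting at $a$ is constant if $f(a)=0$. Otherwise it reaches $l\ne a$ exactly when $l-a$ has the sign of $f(a)$ and $f$ has no zero or pole on the closed segment from $a$ to $l$. This is decidable, and the time needed is $\int_a^l du/f(u)$. By partial fractions, every integer combination of the constants of $\cC$ can thus be written effectively as
\[
\Lambda=\beta_0+\beta_1\log\alpha_1+\dots+\beta_m\log\alpha_m ,
\]
with algebraic $\beta_i$, non-zero algebraic $\alpha_i$, and specified branches of the logarithms. Baker's theorem~\cite[Theorem~3.1]{Baker} states that either $\Lambda=0$ or $|\Lambda|$ exceeds a positive bound that is effectively computable from $m$, the degrees and heights of these numbers, and the branches. The sign of $\Lambda$ can therefore be found by numerical evaluation.

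We can now compute the shape of $\cC$, the number $N$, the order $n=\nu(\lceil1/\varepsilon\rceil)$ and, by enumeration, a vector $c'$ satisfying~\eqref{eq:sign}. It remains to compute $\Pm_{\cC_n}(F_n)$ on the region graph.
\end{proof}

\begin{example}
The other method of~\cite{AD}, linear phase-portrait approximation, has no such guarantee. Let two rooms cool from $x=y=3$ according to $\dot x=-x$ and $\dot y=-y$, with an edge to the target guarded by $x<y$. The target is unreachable. However fine the open cover used for the approximation, a piece containing the initial state allows both rates to range independently over some interval $[-3,-3+\eta]$ with $\eta>0$. So every such approximation reaches the target with probability $1$, within any positive time bound.
\end{example}

\begin{remark}
Solvability is used only in Step~1. Theorem~\ref{thm:main} therefore also covers coupled and non-monotone dynamics under the following conditions. The variables form blocks that evolve independently, with unique trajectories. Each block is assigned fixed values as a whole, in particular whenever its equation changes. Each atomic predicate concerns one block and changes its truth value finitely often on $[0,T]$ along each trajectory. One clock per block then gives a translation that is exact until date $T$. Effectiveness requires, as above, that the shape and the signs in~\eqref{eq:sign} can be computed.
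\end{remark}

\section{Analysis over unbounded time}
We now show that two variables are enough to defeat verification when no time bound is given. The constants are fixed in advance and occur in the input only as symbols. They need not be computable. The notation of this section is independent of the previous one.

\subsection{Encoding integers in one delay}
Two clocks with incommensurable periods follow an irrational rotation. We show that the visit counts of this rotation can encode any tuple of integers. The argument uses a pointwise version of the essential values of a cocycle~\cite{Schmidt}, and the Denjoy--Koksma idea that discrepancies stay bounded along good rational approximations.

Fix an irrational $\theta>0$. Given a prime $q$ and an integer $t$, let $\be_r$, $r\in\Z/q\Z$, be the standard basis of $\Q^q$, let $\one$ be the sum of these vectors, and put
\[
\beta:=\theta+t,\qquad D(n):=\sum_{i=1}^n\bigl(q\,\be_{\lfloor i\beta\rfloor}-\one\bigr)\quad(n\ge0).
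\]

\begin{lemma}\label{lem:rot}
For every $m\ge1$ there are $q$, $t$ and linearly independent vectors $d_1,\dots,d_m\in\Z^q$ such that every combination of the $d_i$ with natural coefficients is a value of $D$.
\end{lemma}

\begin{proof}
Call a vector $d$ \emph{recurrent} if $D(n')=d$ for integers $n'\ge1$ with $n'\beta$ arbitrarily close to $q\Z$. Given $n$, none of $\beta,\dots,n\beta$ is an integer, so $D(n'+n)=D(n')+D(n)$ once $n'\beta$ is close enough to $q\Z$. Hence every finite sum of recurrent vectors is a value of $D$. It suffices to find $q$ and $t$ for which the recurrent vectors span dimension at least $m$.

We use the following estimate, for integers $n\ge1$ and $M$ and real numbers $\alpha$ and $x$.
\begin{quote}
$(\star)$ If $|n\alpha-M|\le\eta$, the number of points $x+\alpha,\dots,x+n\alpha$ in an arc of $\R/\Z$ of length $l$ differs from $nl$ by at most $\gcd(n,M)+2n\eta$.
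\end{quote}
Indeed, moving each point by at most $\eta$ gives equally spaced points, each repeated $\gcd(n,M)$ times.

Put $W:=13(2m+1)$ and fix a prime $q>W^2$. For $\xi=(n,M)\in\Z^2$, write $n(\xi):=n$ and $e(\xi):=n\theta-M$. There are infinitely many coprime pairs $(Q,P)$ with $Q>q$ and $|e(Q,P)|<1/Q$. Fix one for now. By $(\star)$, any $Q$ consecutive multiples of $\theta$ meet an arc of length $4/Q$ at least once, and an arc of length $10/Q$ at most $13$ times.

\medskip\noindent\emph{Step 1: choosing $t$.}
The set
\[
S:=\{\xi\in\Z^2\mid 1\le n(\xi)\le(2m+1)Q,\ -10/Q\le e(\xi)<0\}
\]
has at most $W$ points. No two of them are congruent modulo $q\Z^2$, since by convexity $S$ would then contain $q+1$ points. Dirichlet's theorem gives vectors $y_1,y_2$, each with coprime coordinates, such that
\[
1\le n(y_1)\le Q/q,\quad|e(y_1)|\le q/Q,\qquad 1\le n(y_2)\le qQ,\quad|e(y_2)|\le1/(qQ).
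\]
Let $\chi(n,M):=M+tn\bmod q$. For $\xi\notin q\Z^2$, at most one $t\in\{0,\dots,q-1\}$ gives $\chi(\xi)=0$. As $\binom W2+2<q$, we can choose $t$ in this range so that $\chi$ is injective on $S$ and non-zero on $y_1$ and $y_2$.

\medskip\noindent\emph{Step 2: finding independent values.}
Take a point with $1\le n\le Q$ and $5/Q\le e<9/Q$. Adding $y_2$ to it fewer than $q$ times gives a point $\xi_0$ with $\chi(\xi_0)=0$ and $h:=e(\xi_0)\in[4/Q,10/Q]$. For $1\le l\le m$, adding $y_1$ fewer than $q$ times to $2l(Q,P)$ gives a point $\xi_l$ with $\chi(\xi_l)=0$ and $2lQ\le n(\xi_l)<(2l+1)Q$. Write $n_l:=n(\xi_l)$ for $0\le l\le m$, and for $l\geq1$ let
\[
S_l:=\{\xi\in S\mid n(\xi)\le n_l,\ e(\xi)\ge-h\}.
\]
Since $h\ge4/Q$, $n_1\ge Q$ and $n_{l+1}-n_l>Q$ for $1\le l<m$, we have $\emptyset\ne S_1\subsetneq\dots\subsetneq S_m$. Also $n_0\beta\in h+q\Z$ and $0<h<1$, so for $l\ge1$
\[
D(n_0+n_l)-D(n_0)-D(n_l)=q\sum_{i=1}^{n_l}\bigl(\be_{\lfloor i\beta+h\rfloor}-\be_{\lfloor i\beta\rfloor}\bigr)=q\sum_{\xi\in S_l}\bigl(\be_{\chi(\xi)}-\be_{\chi(\xi)-1}\bigr).
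\]
The last equality holds because term $i$ is non-zero exactly when $i\theta<M\le i\theta+h$ for an integer $M$. The vectors $\be_r-\be_{r-1}$ are independent when $r$ ranges over the proper subset $\chi(S)$ of $\Z/q\Z$, and $\chi$ is injective on $S$. So the $m$ right-hand sides are independent. The $2m+1$ vectors $D(n_0)$, $D(n_l)$, $D(n_0+n_l)$ thus span dimension at least $m$.

\medskip\noindent\emph{Step 3: making them recurrent.}
Put $C:=q^2+2m+10$. Each point $\xi=(n,M)$ among $\xi_0$, $\xi_l$, $\xi_0+\xi_l$ satisfies $\chi(\xi)=0$, $1\le n\le CQ$ and $|e(\xi)|\le C/Q$. The integer $nP-MQ=Q\,e(\xi)-n\,e(Q,P)$ has absolute value at most $2C$ and is divisible by $\gcd(n,M)$. If it is zero, then $\xi$ is a multiple of $(Q,P)$ by a factor at most $C$. In either case $\gcd(n,M)\le2C$.

The number $M':=(M+tn)/q$ is an integer, $\gcd(n,M')$ divides $\gcd(n,M)$, and $|n\beta/q-M'|\le C/Q$. Apply $(\star)$ with $\alpha=\beta/q$ to the arcs $[r/q,(r+1)/q)$. It shows that the entries of $D(n)$ have absolute value at most $q(2C+2C^2)$, a bound independent of $Q$. Hence infinitely many pairs $(Q,P)$ yield the same $t$ and the same $2m+1$ vectors. These vectors are recurrent, because $n\beta$ is within $C/Q$ of $q\Z$.
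\end{proof}

\subsection{Two constants}

\begin{theorem}\label{thm:two}
Fix real numbers $a,b>0$ with $b/a$ irrational. It is undecidable whether $\Pm_H(F)>1/2$, given a PTA $H$ with two clocks, one compared only with $a$ and the other only with $b$, and a target mode $F$.
\end{theorem}

\begin{proof}
By symmetry assume $a<b$, and let $\theta:=b/a$. There is a fixed $m$ for which it is undecidable whether a polynomial $\pi\in\Z[z_1,\dots,z_m]$ has a zero in $\Z^m$~\cite{Mat}. Apply Lemma~\ref{lem:rot} with $2m$ in place of $m$. Choose a linear map $\Lambda:\Q^q\to\Q^m$ sending $d_{2i-1}$ to the $i$-th unit vector and $d_{2i}$ to its opposite. Every point of $\Z^m$ is then of the form $\Lambda D(n)$. The finite data $q,t,\Lambda$ do not depend on $\pi$ and are built into the reduction.

\medskip\noindent\emph{Step 1: a linear computation on words.}
Consider a device with a register $r\in\Z/q\Z$, initially arbitrary, and a vector $z\in\Q^m$, initially $0$. On the letter $\mathsf X$ it subtracts $1$ from $r$. On the letter $\mathsf Y$ it adds $\Lambda(q\be_r-\one)$ to $z$ and then subtracts $t$ from $r$. On the end marker $\mathsf Z$ it outputs $1-2\pi(z)^2$ if $z\in\Z^m$, and $0$ otherwise. The output is positive exactly when $z$ is an integer zero of $\pi$.

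The vector $z$ stays in a finite subgroup of $\Q^m/\Z^m$ when reduced modulo $\Z^m$. Form the finite row vector of all products of the indicator of a value of $r$, the indicator of a class in this subgroup, and a monomial in $z$ of degree at most $2\deg\pi$. Initially this is a unit vector. The letters act on it by computable rational matrices $M_{\mathsf X}$ and $M_{\mathsf Y}$, and the output is its product with a computable rational vector $f$.

\medskip\noindent\emph{Step 2: probabilities.}
We now make the computation stochastic, following the idea of Turakainen~\cite{Tur}. Take states $(i,\pm)$ for each coordinate $i$, a sink, and a sufficiently small rational $\kappa>0$. On a letter $\mathsf L\in\{\mathsf X,\mathsf Y\}$, go from $(i,\pm)$ to $(i',\pm\sgn M_{\mathsf L}(i,i'))$ with probability $\kappa|M_{\mathsf L}(i,i')|$, and to the sink with the remaining probability. On $\mathsf Z$, accept with probability $(1\pm\kappa f_i)/2$ from $(i,\pm)$ and $1/2$ from the sink. Start in $(i_0,+)$, where $i_0$ is the coordinate of the initial unit vector. By induction, after a word $w$ the probability of $(i,+)$ minus that of $(i,-)$ is $\kappa^{|w|}$ times coordinate $i$ of the row vector. So $w\mathsf Z$ is accepted with probability $\frac12+\frac12\kappa^{|w|+1}\cdot\text{output}$.

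\medskip\noindent\emph{Step 3: clocks.}
The PTA has clocks $x$ and $y$. Its initial mode has invariant $x<a$. For each initial value of $r$, an edge from this mode resets $y$ and enters the corresponding initial state of Step~2. The states of Step~2 are modes with invariant $x\le a\wedge y\le b$, and their transitions are edges with the following preconditions:
\[
\mathsf X:\ x=a\wedge y<b,\qquad \mathsf Y:\ x<a\wedge y=b,\qquad \mathsf Z:\ x=a\wedge y=b .
\]
Edges $\mathsf X$ reset $x$, and edges $\mathsf Y$ reset $y$. Edges $\mathsf Z$ lead to $F$ on acceptance and to a dead end otherwise.

The date $u$ of the first edge determines the whole sequence of letters, independently of the random outcomes. If $\pi$ has no integer zero, every choice of $u$ and $r$ therefore reaches $F$ with probability at most $1/2$.

Conversely, let $\Lambda D(n)$ be an integer zero of $\pi$. Choose $u\in(0,a)$ such that $u^*:=u+(n+1)b$ is a multiple of $a$. As $\theta$ is irrational, $\mathsf Z$ occurs at date $u^*$ and not earlier. The letters $\mathsf Y$ occur at the dates $u^*-ib$ for $i=n,\dots,1$, and the one at $u^*-ib$ is followed by $\lfloor i\theta\rfloor$ letters $\mathsf X$. Choose the initial register so that its final value is $0$. When this $\mathsf Y$ is read, the register equals $\lfloor i\theta\rfloor+ti=\lfloor i\beta\rfloor$ modulo $q$. The final vector is thus $z=\Lambda D(n)$, and $F$ is reached with probability greater than $1/2$.
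\end{proof}

\begin{corollary}\label{cor:dich}
Fix a finite set $\Gamma$ of positive reals and $k\ge1$. For PTAs with $k$ clocks and constants in $\Gamma$, the question whether $\Pm_H(F)>1/2$ is decidable if and only if $k=1$ or all ratios of elements of $\Gamma$ are rational.
\end{corollary}

\begin{proof}
If the ratios are rational, a change of time unit makes all constants integers. If $k=1$, an increasing bijection of $[0,\infty)$ that sends the constants to $1,\dots,|\Gamma|$, applied to the clock value, maps moves to moves in both directions. In both cases the region graph applies. All other cases contain the problem of Theorem~\ref{thm:two}.
\end{proof}

\subsection{Three constants}
With one more constant we obtain a gap. Counters are stored in an irrational offset, as in Miller's work~\cite{Miller}. Random audits followed by restarts, an idea used for interactive proofs by Condon and Lipton~\cite{CL}, let us test them without a third clock.

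\begin{theorem}\label{thm:three}
Fix positive reals $a,b_1,b_2$ that are linearly independent over $\Q$, and a rational $\varepsilon\in(0,1)$. From a two-counter machine one can compute a PTA $H$ with two clocks and these constants, and a target mode $F$, such that $\Pm_H(F)=1$ if the machine halts from zero counters, and $\Pm_H(F)\le\varepsilon$ otherwise.
\end{theorem}

\begin{proof}
Each of the clocks $x,y$ has a current period, stored in the mode and normally equal to $a$. The invariant bounds the clock by its period, and an edge resets it when the period is reached. To increment counter $i$, wait for the next reset of $y$ and let $y$ run through one period $b_i$. To decrement it, do the same with $x$. Between operations, the counter values $n_1,n_2\in\Z$ and the last reset dates satisfy
\[
\sigma_y-\sigma_x\equiv n_1b_1+n_2b_2\pmod a .
\]
The \emph{check} lets both clocks run with period $a$ and is passed by an edge with precondition $x=a\wedge y=a$. By independence, it can be passed if and only if $n_1=n_2=0$.

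The automaton follows the instructions of the machine and enters $F$ at its halting state. At a test of counter $i$, the scheduler claims that the counter is zero or that it is positive. With probability $\varepsilon$ the simulation continues as claimed. Otherwise an \emph{audit} begins. In it, the scheduler may decrement the other counter any number of times. If it claimed that counter $i$ is positive, it also decrements counter $i$ any positive number of times. It must then pass the check, which resets both clocks and restarts the machine. When the counters are non-negative, an audit can be passed exactly when the claim is true.

If the machine halts after $l$ tests, a truthful scheduler reaches $F$ with probability $\varepsilon^l$ in each attempt and restarts otherwise. It thus reaches $F$ almost surely. If the machine does not halt, reaching $F$ requires a false claim. At the first false claim the counters are correct, and with probability $1-\varepsilon$ an audit begins that cannot be passed. So $\Pm_H(F)\le\varepsilon$.
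\end{proof}

\begin{example}
Both theorems apply to two variables with $\dot x=-x$, $\dot y=-y$ and integer data. Setting $x$ to $2$ and $y$ to $3$, initially and at resets, and comparing both with $1$ gives Theorem~\ref{thm:two} with $\ln2$ and $\ln3$, two of the constants of the thermostat. Setting both to $30$ and comparing them with $15$, $10$ and $6$ gives Theorem~\ref{thm:three} with $\ln2$, $\ln3$ and $\ln5$. Since halting is undecidable for two-counter machines~\cite{Minsky}, Corollary~\ref{cor:eff} fails without the time bound, already for two variables and any fixed error below $1/2$.
\end{example}

\section{Conclusion}
We have shown that the clock-translation of a solvable PHA can be given integer constants, with a guaranteed error on maximal time-bounded reachability probabilities. For rational-function flows with rational data, this makes these probabilities computable to any precision. For a fixed automaton and time bound, the number of bits in the constants is polynomial in the inverse of the error. The degree that our proof gives is very large, and we do not claim that the bound is practical.

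Among earlier methods for PHAs, the abstractions of Zhang et al.~\cite{Zhang} give upper bounds on maximal probabilities, and those of Hahn et al.~\cite{Hahn} give both lower and upper bounds. To our knowledge, neither guarantees a prescribed precision on solvable PHAs. Sproston~\cite{Spr} lifts bisimulation-based abstractions from hybrid automata to their probabilistic versions, which gives exact algorithms when a finite quotient can be computed. Theorem~\ref{thm:two} excludes such an algorithm for two solvable variables. The time-bounded results of~\cite{BDG,RV} concern the existence of one run, and Proposition~\ref{prop:dated} is what allows us to pass from runs to schedulers. Vialard and Ouaknine~\cite{VO} recently showed that a time bound also restores approximability in a different model, weighted timed games.

On the negative side, Tan and Wang~\cite{TW} proved reachability undecidable for parametric timed automata with two clocks and two parameters. They also reduce from Hilbert's tenth problem, which Bell~\cite{Bell} had used for probabilistic finite automata. In~\cite{TW}, the solution of the equation is stored in parameters that are chosen for this purpose. In Theorem~\ref{thm:two}, the constants are fixed and arbitrary apart from their irrational ratio, and the solution is stored in a single delay.

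Two questions are left open. We do not know whether time-bounded probabilities can be compared exactly with a threshold. Nor do we know whether unbounded probabilities can be approximated when there are two clocks and only two incommensurable constants.

\end{document}
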